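# Inverting Resolution without Supervision: Worst-case Hardness beyond Quasi-polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any method of search can replace the expert who supervises a predicate-inventing program such as Duce. We give a family of tree-structured propositional Horn programs, each of which can be identified from a linear number of yes/no answers. From random examples alone, these programs cannot be learned as Horn programs in quasi-polynomial time, unless SAT has a randomized quasi-polynomial algorithm. If SAT has no randomized algorithm running in time $2^{n^\delta}$ for some $\delta>0$, then time $2^{2^{c\sqrt{\log s}}}$ is insufficient for targets of $s$ symbols, for some $c>0$. The learner may invent any predicates and may use recursion. Under the second assumption, no polynomial-time algorithm can always compress $M$ examples to $M/(2\log M)$ symbols, even when $(\log M)^{O(\log\log M)}$ symbols suffice. The proof turns a gap $g$ in the minimum distance of a linear code into a gap between polynomial and $2^{\Omega(g^{1/7})}$ in program size.

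## 1. INTRODUCTION

Duce [17] compresses example clauses by running resolution steps backwards, and some of these steps introduce new predicate symbols. Muggleton argues that its operators can reach any propositional Horn program, but two of his observations suggest that reaching a good one is another matter. In a chess domain Duce's solution was about ten times as large as the experts'. In a clinical domain it scored 90 per cent when an expert vetted its proposals and 25 per cent when nobody did. He calls for better search, and suggests that sparse data require supervision.

We show that, under standard worst-case assumptions, no improvement in search can remove the need for supervision. This remains so when the learner is allowed far more than polynomial time and a far larger program than necessary.

An *example* is a set $X$ of primitive symbols, or *attributes*. A *Horn program* $P$ is a set of propositional definite clauses, and it *accepts* $X$ if $P\cup X$ entails a fixed symbol *goal*. As in Duce, its *size* is its number of symbol occurrences. It may use any number of invented symbols and may be recursive. A *tree program* is a non-recursive program in which no attribute is a head and every invented symbol occurs just once in a body. Thus every invented symbol has an isolated reference in the sense of [17]. Logarithms are to base 2.

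Our results concern one explicit family of tree programs.

1. *With supervision.* A target of size $s$ is identified by $O(s)$ questions, each asking whether one symbol may be dropped from a fixed positive example (Lemma 2).

2. *Without supervision.* No algorithm learns the family from random examples in quasi-polynomial time, with Horn programs as hypotheses, unless SAT has a randomized quasi-polynomial algorithm. Under the randomized Exponential Time Hypothesis (rETH), or a weaker assumption, time $2^{2^{c\sqrt{\log s}}}$ is insufficient for some $c>0$ (Theorem 3).

3. *Size of the solution.* Let the examples be given by a sampler, and fix $\varepsilon>0$. It is NP-hard under quasi-polynomial reductions to distinguish two cases. In the first, a tree program of size $s$ is almost always right. In the second, every Horn program of size $2^{2^{(\log s)^{1-\varepsilon}}}$ has error $1/2-o(1)$ or more (Theorem 2 and Remark 1).

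4. *Compression.* Under rETH, no polynomial-time algorithm always reduces $M$ examples to a consistent Horn program of $M/(2\log M)$ symbols, even when one of $(\log M)^{O(\log\log M)}$ symbols exists (Theorem 4).

The closest earlier result is due to Cavalar, de Rezende, Gray and Santhanam [8]. Under rETH they prove a quasi-polynomial bound, $s^{\Omega(\log s)}$, on the time needed to learn monotone formulas by monotone circuits. Tree programs are monotone formulas, and Horn programs are polynomially equivalent to monotone circuits. Result 2 therefore concerns the same problem, and its bound exceeds every quasi-polynomial.

NP-hardness is known for more restricted hypotheses, such as DNF [1], and for exact optimization in knowledge refactoring [16]. Hardness for arbitrary hypotheses is known under cryptographic assumptions [14, 15], but there are obstacles to deriving it from NP-hardness [5].

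Several of our tools are borrowed. The size bound uses Razborov's method of approximations [21, 2], with limited independence of the positive examples as in Andreev [4] and Harnik and Raz [13]. It also uses robust sunflowers and spread families [22, 3, 9]. The hiding of a string in a random slot recalls the index gadget of Raz and McKenzie [20]. Barta, Ishai, Ostrovsky and Wu [7] used a minimum-distance gap to obtain witness encryption against generic group algorithms, and our construction can be seen as an analogue for monotone circuits.

The new step is the choice of negative examples. They consist of clusters of noisy strings. A light codeword, if there is one, gives a predicate that is usually constant on each cluster. If there is none, the clusters behave like independent random strings wherever the method of approximations examines them.

## 2. THE TEST DOMAIN

### 2.1. Attributes and targets

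Fix a power of two $W\ge128$ and an integer $r\ge1$. There are $W^2$ *groups*, each made up of $2W+1$ *blocks*, and every block has $t$ *slots*. With $B$ denoting the number of blocks,

$$B=W^2(2W+1),\qquad t=4W^4,\qquad Bt\le W^8 .$$

An *item* $(i,a,v)$ says that slot $a$ of block $i$ holds the string $v\in\mathbb F_2^r$. There is an attribute $q(i,a,j,\beta)$ for each block $i$, slot $a$, position $j\le r$ and bit $\beta$. A set $z$ of items determines the example

$$ex(z)=\{q(i,a,j,v_j):(i,a,v)\in z,\ 1\le j\le r\}.$$

An empty slot contributes no attributes.

Given $m\ge1$ pairs of formulas $(\varphi_{j,0},\varphi_{j,1})$, write

$$Par_\beta\big[(\varphi_{j,0},\varphi_{j,1})_j\big]\;=\bigvee_{\beta_1+\dots+\beta_m=\beta}\ \bigwedge_j\varphi_{j,\beta_j},$$

where the sum is modulo 2. If $L_\beta$ and $R_\beta$ are the same expressions for the two halves of the list, then $Par_\beta=(L_0\wedge R_\beta)\vee(L_1\wedge R_{\beta+1})$. So $Par_\beta$ has a monotone formula with at most $4m^2$ occurrences of its arguments.

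**Definition 1** For non-zero $u\in\mathbb F_2^r$ let

$$\Lambda_{i,\beta}=\bigvee_{a=1}^{t}Par_\beta\big[(q(i,a,j,0),q(i,a,j,1))_{j:\,u_j=1}\big],$$

$$\Phi_u=\bigwedge_{\text{groups }\Gamma}Par_0\big[(\Lambda_{i,0},\Lambda_{i,1})_{i\in\Gamma}\big].$$

The *target* $P_u$ is the tree program obtained from the formula $\Phi_u$ by giving every gate a symbol, with *goal* at the root.

The size of $P_u$ is $O(W^8r^2)$. Call the inner product $u\cdot v$ the *label* of $v$. When no slot holds more than one string, $\Lambda_{i,\beta}$ says that some string in block $i$ has label $\beta$. The target then says that in every group one can choose a string from each block so that the labels sum to zero.

### 2.2. Examples

Let $G$ be an $r\times\ell$ matrix over $\mathbb F_2$, and let $k\ge1$ be an integer. Write $d(G)$ for the least Hamming weight of $u^TG$ over non-zero $u$. Let $\rho$ be the power of two with

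$$\frac1{48W^5k}<\rho\le\frac1{24W^5k}.$$

A *noise vector* $e\in\mathbb F_2^\ell$ has independent entries, each equal to 1 with probability $\rho$. Examples are drawn as follows, with all choices independent.

```
algorithm Positive
  for each group do
    choose strings v_i for its blocks, uniformly subject to their sum being 0
  done
  for each block i choose a slot a_i uniformly
  return(x = {(i, a_i, v_i) : i a block})
end Positive

algorithm Negative
  for each block i do
    choose a centre c_i uniformly
    for each slot a choose a noise vector e_(i,a)
  done
  return(y = {(i, a, c_i + G e_(i,a)) : i a block, a a slot})
end Negative
```

The letters $x$ and $y$ always denote the outputs of these two algorithms. The distribution $D(G,k,W)$ gives $ex(x)$ marked positive or $ex(y)$ marked negative, each with probability $1/2$.

**Lemma 1** If $u\neq0$ and $u^TG$ has weight at most $k$, then $P_u$ always accepts $ex(x)$, and it accepts $ex(y)$ with probability at most $2^{-W^2/3}$.

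*Proof* The strings of $x$ in each group sum to zero, and so do their labels.

For $y$, call a group *clean* if $u^TGe_{i,a}=0$ for all its slots. A group has at most $12W^5$ slots, and each violates this condition with probability at most $\rho k$. So a group is clean with probability at least $1/2$.

In a clean group every string has the label of its centre. Independently of the noise, the labels of the centres sum to 1 with probability $1/2$. Each group therefore makes $\Phi_u$ false with probability at least $1/4$. The groups are independent, and $(3/4)^{W^2}\le2^{-W^2/3}$. □

### 2.3. Supervised mode

Suppose that an expert will say whether a proposed generalization is accepted by the target.

**Lemma 2** Given $W$ and $r$, the target $P_u$ can be identified with $r$ such questions.

*Proof* Let $X$ be the example in which slot 1 of every block holds the zero string and all other slots are empty. Every $P_u$ accepts $X$. Ask whether $X$ is still accepted when $q(1,1,j,0)$ is dropped. If $u_j=0$ the target does not mention this attribute, and the answer is yes. If $u_j=1$ then $\Lambda_{1,0}$ and $\Lambda_{1,1}$ are both false, and the answer is no. □

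## 3. THEORY

Three questions remain.

1. *Vocabulary* How can we reason about every predicate that a learner might invent? (See Section 3.1.)
2. *Size* How large must a program be when $G$ has no light codeword? (See Sections 3.2 and 3.3.)
3. *Search* What follows for learning and for compression? (See Section 3.4.)

### 3.1. Programs as circuits

**Definition 2** A *monotone circuit* is an acyclic network of nodes. Each node is an attribute (with value 0 or 1), a real constant, or a gate. A gate applies an arbitrary non-decreasing function $\phi:\mathbb R^2\to\mathbb R$ to two earlier nodes. The circuit accepts an example if its output is at least 1.

These are the monotone real circuits of Pudlák [19]. Besides AND and OR they can express votes with non-negative weights, so they also cover rule sets whose conclusions are combined in this way.

**Lemma 3** A Horn program of size $Z\ge1$ is equivalent to a monotone circuit with at most $4Z^2$ nodes.

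*Proof* Forward chaining stops within $Z$ rounds, and each round needs at most $Z$ AND and OR gates. At most $Z$ attributes and two constants are also needed. □

### 3.2. Negative examples and spread families

Throughout Sections 3.2 and 3.3 we assume that

$$d(G)\ge48W^7k,$$

and we put

$$p=2^{-r},\qquad K=4W^3/p,\qquad \epsilon=2^{1-W^2}.$$

**Definition 3** A *term* is a set of at most $2W$ items, no two of which belong to the same block. It is *short* if it has at most $W$ items. The empty set is a term.

Any $2W$ of the strings in $x$ are independent and uniform. In $y$ the blocks are independent and each string is uniform. Hence every term $\sigma$ satisfies

$$\Pr[\sigma\subseteq x]=(p/t)^{|\sigma|},\qquad \Pr[\sigma\subseteq y]=p^{|\sigma|}.\tag{1}$$

**Definition 4** A non-empty family $\mathcal S$ of terms, all of the same positive size, is *spread* if every non-empty set $\tau$ of items lies in at most $K^{-|\tau|}|\mathcal S|$ of its members.

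The next lemma is the only place where the distance of the code is used.

**Lemma 4** If $\mathcal S$ is spread, then $y$ contains a member of $\mathcal S$ with probability at least $1-\epsilon$.

*Proof* Say that a set of items *misses* $\mathcal S$ if it contains no member of $\mathcal S$. Call a random set *$p$-random* if it includes each item independently with probability $p$. We first treat a $p$-random set and then compare it with $y$.

Let $p'=p/W^2$, let $j\le2W$ be the size of the members, and let $N$ count the members contained in a $p'$-random set. Then

$$\frac{\mathbb E N^2}{(\mathbb E N)^2}
=\frac1{|\mathcal S|^2}\sum_{\sigma,\sigma'\in\mathcal S}(p')^{-|\sigma\cap\sigma'|}
\le\max_{\sigma\in\mathcal S}\sum_{\tau\subseteq\sigma}(p'K)^{-|\tau|}
=\Big(1+\frac1{4W}\Big)^{j}<2 .$$

By the Cauchy–Schwarz inequality, $N>0$ with probability more than $1/2$. The union of $W^2$ independent $p'$-random sets includes each item independently with probability at most $p$. Therefore a $p$-random set misses $\mathcal S$ with probability at most $2^{-W^2}$.

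For $h:\mathbb F_2^r\to[0,1]$ define $Th(c)=\mathbb E_e\,h(c+Ge)$. The characters $(-1)^{u\cdot c}$ are eigenfunctions of $T$. The eigenvalue for $u$ is $(1-2\rho)^w$, where $w$ is the weight of $u^TG$. Since $\rho\,d(G)\ge W^2$, every eigenvalue for $u\ne0$ lies between 0 and $\mu=\exp(-2W^2)$. Parseval's identity gives

$$\mathbb E_c\,|Th(c)-\mathbb Eh|\le\mu .\tag{2}$$

Now replace the blocks of $y$, one at a time, by $p$-random sets of the items of those blocks. Consider the replacement of block $i$, and fix the contents of all other blocks. If they already contain a member of $\mathcal S$, the probability of missing is zero both before and after the replacement.

Otherwise we use the fact that a term has at most one item in block $i$. There are sets $H_1,\dots,H_t\subseteq\mathbb F_2^r$ such that $\mathcal S$ is missed exactly when block $i$ has no item $(i,a,v)$ with $v\in H_a$. Let $h_a$ be the indicator of the complement of $H_a$. Given the centre, the slots of block $i$ are independent. So before the replacement the probability of missing is

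$$\mathbb E_c\prod_{a=1}^tTh_a(c)\ \le\ \prod_{a=1}^t(1-p|H_a|)+t\mu\ \le\ \prod_{a=1}^t(1-p)^{|H_a|}+t\mu .$$

The first inequality follows from (2), because all the factors lie in $[0,1]$. The second is Bernoulli's inequality. The final product is the probability of missing after the replacement.

Summing over the blocks, $y$ misses $\mathcal S$ with probability at most $2^{-W^2}+Bt\mu\le\epsilon$. □

### 3.3. Approximating the nodes of a circuit

Fix a monotone circuit with at most $2^W$ nodes, and write $g(z)$ for the value of node $g$ on $ex(z)$. Suppose that $F$ is a real function on terms, or on short terms. For a set $z$ of items, let $F[z]$ be the largest value of $F$ on a subset of $z$ in its domain.

We define three functions for each node $g$, taking the nodes in topological order.

**Definition 5**

1. The function $F_g^\circ$ is defined on all terms. If $g$ is an attribute or a constant, $F^\circ_g(\sigma)=g(\sigma)$. If $g=\phi(g_1,g_2)$, then
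$$F_g^\circ(\sigma)=\phi\big(F_{g_1}[\sigma],F_{g_2}[\sigma]\big).$$

2. The function $F_g^*$ is defined on all terms, in order of decreasing size. A *$\theta$-extension* of $\sigma$ is a non-empty term $\tau$, using no block of $\sigma$, such that $\sigma\cup\tau$ is a term and $F^*_g(\sigma\cup\tau)\ge\theta$. The number $\theta$ is *forced* at $\sigma$ if $y$ contains a $\theta$-extension of $\sigma$ with probability at least $1-\epsilon$. Let $F^*_g(\sigma)$ be the maximum of $F^\circ_g(\sigma)$ and all numbers forced at $\sigma$.

3. The function $F_g$ is the restriction of $F_g^*$ to short terms.

The maximum in part 2 exists because there are finitely many terms.

**Definition 6** A term $\sigma$ is *critical* for $g$ if $F^*_g(\sigma)>F^*_g(\pi)$ for every proper subset $\pi$ of $\sigma$.

**Lemma 5** For every node $g$ and every $j\ge1$, the probability that $x$ contains a critical term of size $j$ for $g$ is at most $W^{-j}$.

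*Proof* We show that there are at most $K^j$ such terms. The result then follows from (1), since $Kp/t=1/W$.

Suppose that there are more. Among sets $\pi$ of at most $j$ items, choose a maximal one that lies in more than $K^{j-|\pi|}$ of these terms. The empty set qualifies, so $\pi$ exists. A set of $j$ items lies in at most one of them, so $|\pi|<j$.

Let $\mathcal S$ consist of the sets $\sigma\setminus\pi$, where $\sigma\supseteq\pi$ is critical and of size $j$. By maximality, any non-empty $\tau$ lies in at most $K^{j-|\pi|-|\tau|}<K^{-|\tau|}|\mathcal S|$ members of $\mathcal S$. So $\mathcal S$ is spread.

Among these terms $\sigma$, let $\sigma_0$ have the least value of $F_g^*$, and call that value $\theta$. Every member of $\mathcal S$ is a $\theta$-extension of $\pi$. By Lemma 4, $\theta$ is forced at $\pi$. Hence $F_g^*(\pi)\ge F_g^*(\sigma_0)$, which contradicts the criticality of $\sigma_0$. □

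**Lemma 6** With probability at least $1-(2/W)^W/(W-1)$, we have $g(x)\le F_g[x]$ for every node $g$.

*Proof* By Lemma 5, the probability that $x$ contains a critical term of size greater than $W$ for some node is at most

$$2^W\sum_{j>W}W^{-j}=\frac{(2/W)^W}{W-1}.$$

Suppose that this does not happen. A minimal subset of $x$ attaining $F_g^*[x]$ is critical, and hence short. Thus $F_g[x]=F_g^*[x]\ge F_g^\circ[x]$ for every $g$.

If $g$ is an attribute or a constant, $F^\circ_g[x]=g(x)$. Let $g=\phi(g_1,g_2)$, and choose short terms in $x$ attaining $F_{g_1}[x]$ and $F_{g_2}[x]$. Their union is a term, because $x$ has only one item in each block. By induction,

$$F_g^\circ[x]\ge\phi\big(F_{g_1}[x],F_{g_2}[x]\big)\ge\phi\big(g_1(x),g_2(x)\big)=g(x).\qquad\square$$

**Lemma 7** With probability at least $1-2^{-W}$, we have $F_g[y]\le g(y)$ for every node $g$.

*Proof* Consider a node $g$ and a term $\sigma$ with $F_g^*(\sigma)>F_g^\circ(\sigma)$. Say that $y$ *fails* at $(g,\sigma)$ if it contains $\sigma$ but contains no $F_g^*(\sigma)$-extension of $\sigma$.

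These two conditions concern disjoint sets of blocks, so they are independent. The number $F_g^*(\sigma)$ is forced at $\sigma$. By (1), failure therefore has probability at most $p^{|\sigma|}\epsilon$.

There are at most $(Bt/p)^j$ terms of size $j$. The probability of any failure is thus at most

$$2^W\epsilon\sum_{j=0}^{2W}(Bt)^j\ \le\ 2^{W+2-W^2}\,W^{16W}\ \le\ 2^{-W},$$

where the last step uses $W\ge128$.

Suppose that there is no failure. Let $\sigma\subseteq y$ be a term of greatest size among those attaining $F_g^*[y]$. If $F_g^*(\sigma)>F_g^\circ(\sigma)$, an extension of $\sigma$ in $y$ would give a larger term with at least the same value. This is impossible, so

$$F_g[y]\le F_g^*[y]=F_g^\circ(\sigma)\le F_g^\circ[y].$$

If $g$ is an attribute or a constant, $F_g^\circ[y]=g(y)$. If $g=\phi(g_1,g_2)$, induction gives

$$F_g^\circ[y]\le\phi\big(F_{g_1}[y],F_{g_2}[y]\big)\le g(y).\qquad\square$$

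We can now state the relation between the distance of the code and the size of a program. It requires no complexity assumption.

**Theorem 1** Let $W\ge128$ be a power of two, let $G$ be an $r\times\ell$ binary matrix, and let $k\ge1$.

1. If $d(G)\le k$, then some target $P_u$, of size $O(W^8r^2)$, has error at most $2^{-W^2/3}$ on $D(G,k,W)$.
2. If $d(G)\ge48W^7k$, then every monotone circuit with at most $2^W$ nodes has error at least $1/2-1/W$ on $D(G,k,W)$. So does every Horn program of size at most $2^{W/3}$.

*Proof* Part 1 is Lemma 1. For part 2, let $g$ be the output node.

If $F_g(\emptyset)\ge1$, then $F_g[y]\ge1$ for all $y$. By Lemma 7 the circuit accepts $ex(y)$ with probability at least $1-2^{-W}$.

Suppose instead that $F_g(\emptyset)<1$. If $ex(x)$ is accepted and the conclusion of Lemma 6 holds, then $F_g[x]\ge1$. A minimal subset of $x$ attaining this value is a non-empty critical term. By Lemmas 5 and 6, the circuit accepts $ex(x)$ with probability at most

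$$\sum_{j\ge1}W^{-j}+\frac{(2/W)^W}{W-1}\le\frac2W .$$

In either case the error is at least $1/2-1/W$. The statement for Horn programs follows from Lemma 3. □

### 3.4. Search: limits on learning and compression

We use the following theorem of Cheng and Wan [10]. Austrin and Khot [6] give a simpler proof, and Dumer, Micciancio and Sudan [11] first obtained it with a randomized reduction.

> There are a constant $\gamma>1$ and a deterministic polynomial-time map from CNF formulas to pairs $(G_0,k_0)$, where $G_0$ is a binary matrix of full row rank and $k_0\ge1$, with these properties. If the formula is satisfiable then $d(G_0)\le k_0$. If it is unsatisfiable then $d(G_0)\ge\gamma k_0$.

We also use the standard fact that minimum distance is multiplicative under the Kronecker product. Thus $d(G_0^{\otimes m})=d(G_0)^m$.

**Theorem 2** There is an integer $C$ with the following property. Given a CNF formula of length $n\ge2$ and a power of two $W\ge128$, put $s=n^{C\log W}$. In deterministic time $s^{O(1)}$ one can construct a sampler, itself running in time $s^{O(1)}$, for a distribution $D$ of marked examples over at most $s$ attributes, such that:

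1. if the formula is satisfiable, some target $P_u$ of size at most $s$ has error at most $2^{-W^2/3}$ on $D$;
2. if it is unsatisfiable, every Horn program of size at most $2^{W/3}$ has error at least $1/2-1/W$ on $D$, as does every monotone circuit with at most $2^W$ nodes.

*Proof* Take $m=\lceil\log_\gamma(48W^7)\rceil=O(\log W)$, and put $G=G_0^{\otimes m}$ and $k=k_0^m$. Both dimensions of $G$ are $n^{O(\log W)}$, and any fixed power of $W$ satisfies the same bound. Apply Theorem 1 with $D=D(G,k,W)$. □

**Remark 1** Fix $0<\varepsilon<1$ and $a>1/\varepsilon$, and take $\log W=\lceil(\log n)^a\rceil$. Then $s$ is quasi-polynomial in $n$, and $\log s\le C(\log W)^{1+1/a}$. Since $(1+1/a)(1-\varepsilon)<1$, we have $2^{(\log s)^{1-\varepsilon}}\le W/3$ for large $n$. This proves result 3 of Section 1.

**Definition 7** An *unsupervised learner with running time $T$* is a randomized algorithm with the following behaviour. It receives $W$, $r$, and a bound $s$ on both the number of attributes and the size of an unknown target $P_u$. It may draw examples from an arbitrary unknown distribution, each marked according to $P_u$. With probability at least $2/3$ it outputs, within $T(s)$ steps, a Horn program whose error is at most $1/3$.

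Any algorithm that PAC-learns tree programs by Horn programs is such a learner. The definition places no restriction on the operators used, on lookahead, or on the predicates invented.

**Theorem 3**

1. If there is an unsupervised learner with quasi-polynomial running time, then SAT has a bounded-error randomized quasi-polynomial algorithm.
2. Suppose that, for some $\delta>0$, SAT has no bounded-error randomized algorithm with running time $2^{n^\delta}$. Then there is $c>0$ such that no unsupervised learner has running time $2^{2^{c\sqrt{\log s}}}$.

*Proof* Given a formula of length $n$, suppose that we can choose $W$ so that $T(s)\le2^{W/3}$, where $s=n^{C\log W}$. Run the learner for $T(s)$ steps on examples from the distribution $D$ of Theorem 2. If it outputs a program, test that program on $10^4$ fresh examples. Declare the formula satisfiable exactly when there is an output and its observed error is at most $0.41$. This takes time $(s2^W)^{O(1)}$.

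Suppose that the formula is satisfiable. Except with probability $2^{W/3-W^2/3}$, all the marks seen by the learner agree with the target $P_u$. So with probability at least $0.65$ its output has error at most $0.34$ on $D$.

Suppose that the formula is unsatisfiable. Any output has size at most $2^{W/3}$, and so has error at least $0.49$.

By Hoeffding's inequality, we declare the formula satisfiable with probability at least $0.6$ in the first case and at most $0.01$ in the second. It remains to choose $W$ for large $n$.

For part 1, let $T(s)\le2^{(\log s)^a}$ for large $s$. Take $W$ to be the least power of two exceeding $(\log n)^{a+1}$. Then $\log s=O(\log n\log\log n)$, so $T(s)\le2^{W/3}$. The total time is quasi-polynomial in $n$.

For part 2, take $W$ to be the least power of two exceeding $n^{\delta/2}$. Then

$$\log s\le(2C/\delta)(\log W)^2.\tag{3}$$

With $c=\sqrt{\delta/(8C)}$ we have $T(s)\le2^{\sqrt W}\le2^{W/3}$. The total time is $2^{O(n^{\delta/2})}$, contrary to the assumption. □

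The assumption of part 2 follows from rETH. Finally we turn to the quantity that Duce itself tries to reduce, the number of symbols needed to account for a given list of examples.

**Theorem 4** Make the assumption of Theorem 3, part 2. There is a constant $C'$ such that, with $s_M=(\log M)^{C'\log\log M}$, no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$ on every input.

The input is a list of $M$ marked examples over at most $s_M$ attributes, consistent with a tree program of size at most $s_M$. The output must be a consistent Horn program of size at most $M/(2\log M)$.

*Proof* Choose $W$ as in the proof of part 2 of Theorem 3, and put $M=2^{\lfloor W/3\rfloor}$. By (3), $s\le s_M$ for $C'=4C/\delta$ and large $n$. Draw $M$ examples from $D$. If the formula is satisfiable, they are consistent with a target of size at most $s$, except with probability $o(1)$.

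Suppose that the formula is unsatisfiable, and let $Z=\lfloor M/(2\log M)\rfloor$. After renaming invented symbols, every program of size at most $Z$ is written over one vocabulary of $s+Z+1\le M/4$ symbols. A program can be encoded as a sequence of symbols, each flagged as a head or not. So there are at most $M^Z\le2^{M/2}$ such programs.

By Theorem 2, each of them is consistent with the examples with probability at most $(1/2+1/W)^M\le2^{-0.9M}$. With probability $1-o(1)$, none is consistent.

We can therefore run the supposed algorithm for its polynomial time bound and check the size and consistency of its output. This decides SAT with bounded error in time $2^{O(n^{\delta/2})}$, a contradiction. □

Writing each positive example as a clause already gives a consistent program of at most $M(s_M+1)$ symbols. In the worst case, then, efficient compression improves on the untouched examples by a factor of only $(\log M)^{O(\log\log M)}$. Yet the same examples have a complete explanation whose whole size is of that order.

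## 4. DISCUSSION

Muggleton attributed the bulk of Duce's solutions to myopic search, and the failure of its unsupervised mode to sparse data. Under the assumptions of Theorem 3, the difficulty in the worst case belongs to the task itself. The targets of Section 2 have a small tree structure, and an expert conveys one of them in $r$ answers. Without those answers, no choice of operators or macro-operators finds even a moderately accurate Horn program in quasi-polynomial time. These domains are constructed for the proof, and we make no claim about the cause of the particular clinical result.

The results have three limits.

First, the time bound falls short of $2^{s^{\Omega(1)}}$, and the reduction is not polynomial. Both losses come from the Kronecker power in Theorem 2. Suppose that formulas of length $n$ could be reduced in polynomial time to the minimum distance problem with gap $n^\alpha$, for some $\alpha>0$. Theorem 1 would then give NP-hardness of distinguishing size $s$ from size $2^{s^{\Omega(1)}}$, and a time bound of the same form under rETH. We do not know such a reduction.

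Second, the hypothesis must be monotone. Our positive examples have empty slots and our negative examples do not, so a program with negation separates them at once. Removing this restriction altogether would meet the obstacles described in [5].

Third, Lemma 2 shows that supervision suffices for our family, and not for all hierarchical programs. Learning general formulas remains hard with membership queries under cryptographic assumptions [12]. Whether a bound like Theorem 3 holds for a supervised learner under worst-case assumptions is left open here.

## REFERENCES

1. Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. R., and Pitassi, T. (2008). The complexity of properly learning simple concept classes. *JCSS*, **74**.
2. Alon, N. and Boppana, R. B. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica*, **7**.
3. Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, **194**.
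4. Andreev, A. E. (1985). On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Doklady*, **31**.
5. Applebaum, B., Barak, B., and Xiao, D. (2008). On basing lower-bounds for learning on worst-case assumptions. In *FOCS 2008*.
6. Austrin, P. and Khot, S. (2014). A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Information Theory*, **60**.
7. Barta, O., Ishai, Y., Ostrovsky, R., and Wu, D. J. (2020). On succinct arguments and witness encryption from groups. In *CRYPTO 2020*.
8. Cavalar, B., de Rezende, S. F., Gray, M., and Santhanam, R. (2026). *ETH-hardness of learning monotone circuits and approximating their size.* arXiv:2607.12331.
9. Cavalar, B., Kumar, M., and Rossman, B. (2022). Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, **84**.
10. Cheng, Q. and Wan, D. (2012). A deterministic reduction for the gap minimum distance problem. *IEEE Trans. Information Theory*, **58**.
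11. Dumer, I., Micciancio, D., and Sudan, M. (2003). Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Information Theory*, **49**.
12. Angluin, D. and Kharitonov, M. (1995). When won't membership queries help? *JCSS*, **50**.
13. Harnik, D. and Raz, R. (2000). Higher lower bounds on monotone size. In *STOC 2000*.
14. Kearns, M., Li, M., and Valiant, L. (1994). Learning Boolean formulas. *JACM*, **41**.
15. Kearns, M. and Valiant, L. (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, **41**.
16. Liu, M., Cerna, D. M., Gouveia, F., and Cropper, A. (2024). *Scalable knowledge refactoring using constrained optimisation.* arXiv:2408.11530.
17. Muggleton, S. H. (1991). Inverting the resolution principle. In *Machine Intelligence 12*, Oxford University Press. The algorithm was introduced in [18].
18. Muggleton, S. H. (1987). Duce, an oracle based approach to constructive induction. In *IJCAI-87*, pp. 287–92.
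19. Pudlák, P. (1997). Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic*, **62**.
20. Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica*, **19**.
21. Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, **281**, pp. 798–801.
22. Rossman, B. (2014). The monotone complexity of $k$-clique on random graphs. *SIAM J. Computing*, **43**.
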